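# CYCLIC PROCRUSTES ROTATION FOR FOUR OR MORE MATRICES NEED NOT APPROACH A STATIONARY POINT

Claude

*Autonomous unpublished manuscript*

The limiting behavior of Ten Berge's procedure for rotating $m$ matrices with $k$ columns to maximal agreement is examined. At every limit point, his strong necessary condition holds for two of the $m$ matrices. This is shown to be best possible, even for runs in which every rotation is uniquely determined. For all $m\ge4$ and $k\ge2$, data are constructed for which, from an open set of starts, the other $m-2$ matrices violate even the first-order condition in the limit. When $k=2$, this set can comprise all but an arbitrarily small fraction of the starts. In a second construction, for odd $m\ge5$, the matrices are arbitrarily close to identical, yet from an open set of starts the loss stays above a fixed constant. For $m=3$ all limit points are stationary, but when $k\ge4$ they can still violate the necessary condition.

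Key words: generalized Procrustes analysis, block relaxation, limit cycles.

## The Procrustes Problem and the Cyclic Procedure

Given $n\times k$ matrices $A_1,\dots,A_m$, the orthogonal Procrustes problem asks for orthogonal $k\times k$ matrices $T_1,\dots,T_m$ that minimize

$$f=\sum_{i<j}\|A_iT_i-A_jT_j\|^2,$$

where the norm is the Frobenius norm. With $C_{ij}=A_i'A_j$, this amounts to maximizing

$$g=\sum_{i<j}\operatorname{tr}T_i'C_{ij}T_j .$$

Write $S_{i.}=T_i'\sum_{j\ne i}C_{ij}T_j$. A point is *stationary* for $g$ exactly when every $S_{i.}$ is symmetric. At a maximum, every $S_{i.}$ is symmetric and positive semidefinite (SPSD). Ten Berge [1977] calls this the *strong* necessary condition. The *weak* necessary condition asks only that each $S_{i.}+T_i'C_{ii}T_i$ be SPSD.

Kristof and Wingersky [1971] obtain the weak condition by repeatedly rotating all matrices to their mean. To obtain the strong condition, Ten Berge proposed rotating the matrices in cyclic order, each to the sum of the others. He also recommended this for the analysis of Gower [1975].

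We number the steps of his procedure $t=1,2,\dots$ and read subscripts of the data modulo $m$. Throughout, $\sum_u$ denotes summation over $t-m<u<t$. From a start $X_{1-m},\dots,X_0$, step $t$ forms

$$M_t=\sum_u C_{tu}X_u \tag{1}$$

and replaces $X_{t-m}$ by an orthogonal $X_t$ that maximizes $\operatorname{tr}X_t'M_t$. A matrix $X_t$ does so if and only if $X_t'M_t$ is SPSD [Ten Berge, 1977, Theorem 2]. The last $m$ matrices $X_u$ are the current $T_1,\dots,T_m$, and *limit points* of a run are subsequential limits of these $m$-tuples. A run will be called *regular* if every $M_t$ is nonsingular. Each $X_t$ is then unique, and its determinant has the sign of $\det M_t$.

The values of $g$ converge, and a point that no step changes satisfies the strong condition. Our question is whether a run approaches such points.

The closest earlier result is that of Won, Zhou and Lange [2021]. They showed that the iterates for three matrices can oscillate if suitable choices are made among tied maximizers. Their example starts at a stationary point, has rank-deficient $M_t$, and keeps $g$ constant. For general objective functions, Powell [1973] showed that cyclic coordinate search can approach a loop of nonstationary points. Our idea of reversing one sign at each step comes from his example. Convergence theorems that rely on unique block optima, such as that of Tseng [2001], need uniqueness at the limit points, which regularity does not supply.

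We show that Powell's phenomenon occurs for the Procrustes criterion itself, along regular runs. No rule for breaking ties can therefore prevent it. The examples will mostly be specified by their products $C_{ij}=C_{ji}'$ for $i\ne j$. Any such products can be realized: put a large multiple of $I$ in each diagonal block of the supermatrix $(C_{ij})$, and factor the resulting positive definite matrix.

## What Every Run Attains

The following facts come from the usual argument for two blocks of variables [cf. Grippo & Sciandrone, 2000].

*Theorem 1.* At each limit point of any run, $S_{i.}$ is SPSD for two cyclically consecutive values of $i$. If $m\le3$, each limit point is stationary. If $k=1$, a regular run reaches the strong condition in finitely many steps.

*Proof.* We may assume that the limit is taken along steps that all rotate the same matrix $i$. After each of these steps $S_{i.}$ is SPSD, and so it is in the limit. The gain in $g$ at the following step is a continuous function of the current point, and it tends to zero. Hence, in the limit, $T_{i+1}$ is optimal given the other matrices, and $S_{i+1\,.}$ is SPSD.

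The sum $\sum_iS_{i.}$ is always symmetric. For $m=3$, therefore, the symmetry of two terms implies that of the third. For $k=1$ there are finitely many points, and in a regular run every change raises $g$. □

## Runs Near a Cycle of Reflections

Let $m\ge3$, and let $s_t=\pm1$ be a sequence with $s_{t+m}=-s_t$. Define

$$D_t=\operatorname{diag}(1,\dots,1,s_t),\qquad W_{tu}=D_tC_{tu}D_u,\qquad \Lambda_t=\sum_uW_{tu}.$$

We assume in this section that

$$\text{each }\Lambda_t\text{ is SPSD, with null space spanned by the last unit vector.} \tag{2}$$

Then $X_t=D_t$ is a run with a tie at every step. We look for regular runs that approach it.

Put $Y_t=D_tX_t$ and $N_t=D_tM_t=\sum_uW_{tu}Y_u$. By a *restricted step* we mean the maximization of $\operatorname{tr}Y_t'N_t$ over orthogonal $Y_t$ of determinant $+1$. If $\det N_t>0$, the actual step is unique and coincides with the restricted step.

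For $N_t=\Lambda_t$, the only restricted maximizer is $I$. For nearby $N_t$, any restricted maximizer is therefore near $I$, and it makes $Y_t'N_t$ symmetric. Writing $Y_u=\exp\Omega_u$ with $\Omega_u$ skew-symmetric, and linearizing this symmetry condition, we find

$$\Lambda_t\Omega_t+\Omega_t\Lambda_t=\sum_u\,(W_{tu}\Omega_u+\Omega_uW_{tu}'). \tag{3}$$

By (2), the left side is an invertible linear function of the skew-symmetric $\Omega_t$. The implicit function theorem shows that the restricted step is unique and analytic near the cycle.

Postmultiplying all $Y_u$ by a common proper rotation changes nothing essential. We therefore use the coordinates $\Delta_u=\log(Y_uY_{u-1}')$, which equal $\Omega_u-\Omega_{u-1}$ to first order. Each $\det N_t$ is an analytic function of these coordinates. Two sweeps of $m$ restricted steps act on $x=(\Delta_{3-m},\dots,\Delta_0)$ by an analytic map

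$$\Phi(x)=Lx+O(\|x\|^2),$$

where $L$ describes the action of (3) on differences. The coefficients have period $2m$, so later pairs of sweeps apply the same map.

A solution of (3) will be called a *mode* if its vector $v$ of initial differences is an eigenvector of $L$ with eigenvalue $\kappa\in(0,1)$. Two further properties will be needed.

1. The mode is *admissible* if, for $t=1,\dots,2m$, the lowest-order nonzero homogeneous Taylor term of $\det N_t$ is positive at the differences of the mode.
2. The mode is *dominant* if $\kappa$ is simple and exceeds the moduli of all other eigenvalues of $L$.

*Lemma 1.* If (2) holds and there is an admissible mode, then there is a regular run with $X_t-D_tQ\to0$ for some orthogonal $Q$. If the mode is also dominant, all starts in a nonempty open set yield such runs.

*Proof.* Choose a complement $E$ to $v$, and consider the truncated cone

$$U=\{\xi v+y:\ y\in E,\ \|y\|<\eta\xi,\ 0<\xi<\xi_0\}. \tag{4}$$

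As a function of $x$, each of the $2m$ determinants is a homogeneous polynomial that is positive at $v$, plus terms of higher order. For small $\eta$ and $\xi_0$, all of them are positive on $U$. An orbit of $\Phi$ inside $U$ thus describes a regular run of the actual procedure. If the orbit tends to zero geometrically, then $\sum\|\Delta_t\|$ is finite and $Y_t$ converges to some $Q$. It remains to find such orbits.

Suppose that the mode is dominant. Take $E$ invariant under $L$, with a norm for which $\|Ly\|\le\kappa_1\|y\|$ and $\kappa_1<\kappa$. On $U$, the map $\Phi$ replaces $\xi$ by $\kappa\xi+O(\xi^2)$, and $y$ by a vector of norm at most $\kappa_1\eta\xi+O(\xi^2)$. For small $\xi_0$ it maps $U$ into itself and reduces $\xi$ geometrically. The starts with $\det X_u=s_u$ and $x\in U$ form the required open set.

Without dominance we use the Lyapunov–Perron method. Choose $r\in(\kappa^2,\kappa)$ different from the moduli of all eigenvalues of $L$, and give sequences the norm $\sup_{j\ge0}r^{-j}\|y_j\|$. The equation $y_{j+1}=Ly_j+h_j$ has a bounded linear solution operator in this norm. It is obtained by summing forward on the spectral subspace with moduli below $r$, and backward on the one with moduli above $r$.

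Seek an orbit $x_j=\delta\kappa^jv+y_j$, so that $h_j=\Phi(x_j)-Lx_j$. On the ball of sequences $y$ of norm at most $\delta$, the sequence $h$ has norm $O(\delta^2)$ and depends on $y$ with Lipschitz constant $O(\delta)$. For small $\delta>0$ the contraction theorem gives a solution $y$ of norm $O(\delta^2)$. Then $x_j=\delta\kappa^j(v+O(\delta))$ lies in $U$ for all $j$. □

## Making the Cycle Attract When $m>3$

Call a run *trapped* if it is regular and, at each of its limit points, $m-2$ of the matrices $S_{i.}$ are not symmetric. Theorem 1 allows nothing worse. Such limit points are not stationary, and they violate both the weak and the strong condition.

Let $k=2$ and

$$C_{ij}=\begin{bmatrix}a_{ij}&\varepsilon c_{ij}\\ \varepsilon c_{ji}&b_{ij}\end{bmatrix},\qquad a_{ij}=a_{ji},\quad b_{ij}=b_{ji},\quad \varepsilon>0. \tag{5}$$

Condition (2) holds, with $\Lambda_t=\operatorname{diag}(\alpha_t,0)$, provided that for all $t$

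$$\alpha_t=\sum_ua_{tu}>0,\qquad \sum_ub_{tu}s_u=0, \tag{6}$$

$$\sum_uc_{tu}s_u=0,\qquad \sum_uc_{ut}=0. \tag{7}$$

Write $\Omega_t=\theta_tJ$, where $J$ has rows $(0,1)$ and $(-1,0)$. Since $WJ+JW'=(\operatorname{tr}W)J$ for every $2\times2$ matrix $W$, (3) becomes

$$\alpha_t\theta_t=\sum_u(a_{tu}+s_ts_ub_{tu})\,\theta_u. \tag{8}$$

To first order, $\det N_t$ is $\alpha_t$ times the lower right entry of $N_t$. Hence

$$\det N_t=\varepsilon\alpha_ts_t\sum_uc_{ut}\theta_u+O(\|\theta\|^2). \tag{9}$$

The $c_{ij}$ are absent from (8) but govern the linear term of (9). They can thus be used to decide the ties without altering the modes.

*Lemma 2.* Let $m\ge4$ and assume (6). Suppose that (8) has a dominant mode satisfying

$$\theta_{t+m}=\lambda\theta_t,\qquad -1<\lambda<0,\qquad \theta_t\ne\theta_{t-1}\quad\text{for all }t. \tag{10}$$

Then the $c_{ij}$ can be chosen so that, for every $\varepsilon>0$, all runs from some nonempty open set of starts are trapped.

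*Proof.* We first show that the $3m$ linear forms in the $c_{ij}$,

$$\sum_uc_{tu}s_u,\qquad s_t\sum_uc_{ut},\qquad s_t\sum_uc_{ut}\theta_u\qquad(t=1,\dots,m), \tag{11}$$

are independent. Let a combination with coefficients $p_t,q_t,r_t$ vanish. Extend the coefficients to all $t$ by

$$p_{t+m}=-p_t,\qquad q_{t+m}=-q_t,\qquad r_{t+m}=-r_t/\lambda,$$

so that each term of the combination has period $m$. For $t-m<u<t$, the coefficient of $c_{ut}$ is $p_us_{t-m}+s_t(q_t+r_t\theta_u)$. Therefore

$$p_u=q_t+r_t\theta_u\qquad(t-m<u<t). \tag{12}$$

Because $m\ge4$, the indices $u=t-1$ and $u=t-2$ both occur in (12) for $t$ and for $t+1$. As $\theta_{t-1}\ne\theta_{t-2}$, it follows that $q_{t+1}=q_t$ and $r_{t+1}=r_t$. The extension rules, with $\lambda\ne-1$, now give $q=r=0$, and hence $p=0$.

Consequently, the last $m$ forms in (11) are all positive on a nonempty open subset of the solution space of (7). By (9) and (10), the mode is admissible there.

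Next consider the partial sums

$$G_{th}=\sum_{u=t-h}^{t-1}c_{tu}s_u\qquad(1\le h\le m-2).$$

None of them vanishes identically on the solution space of (7). For suppose that $G_{ih}$ were a combination of the first $2m$ forms in (11). Then (12) would hold with $r=0$ for all $u\not\equiv i\pmod m$. At least one of $t-1$ and $t-2$ is such an index, so again $q_{t+1}=q_t$, whence $q=0$. It follows that $p_u=0$ for $u\not\equiv i$. Thus $G_{ih}$ would be a multiple of the first form in (11) for $t=i$. That is impossible, since $G_{ih}$ involves some but not all of the variables of that form.

Finitely many hyperplanes do not cover an open set. We may therefore choose $c$ to satisfy (7), make the mode admissible, and make every $G_{th}$ nonzero.

Apply Lemma 1. Each limit point consists of matrices $D_uQ$ for $m$ consecutive values of $u$. Let $t$ be one of these values, with $h$ of the others preceding it and $1\le h\le m-2$. The matrix $QS_{t.}Q'$ is the sum of $W_{tu}$ over the other $m-1$ values. Its lower left entry is zero by (7). In its upper right entry, the earlier values contribute $\varepsilon G_{th}$. The later values contribute the same amount, by (7) and $s_u=-s_{u-m}$. That entry is therefore

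$$2\varepsilon G_{th}\ne0, \tag{13}$$

and the run is trapped. □

Further columns can be added as follows.

*Lemma 3.* In the situation of Lemma 2, let $e_{ij}=e_{ji}\ge0$ and $e_t=\sum_ue_{tu}>0$. Suppose that two sweeps of the recurrence

$$e_tZ_t=\sum_ue_{tu}Z_u \tag{14}$$

act on differences with spectral radius below $\lambda^2$. Let $k>2$. For sufficiently large $\gamma$ and all $0<\varepsilon\le1$, the conclusion of Lemma 2 holds for the products $\operatorname{diag}(\gamma e_{ij}I_{k-2},\,C_{ij})$.

*Proof.* Condition (2) is preserved, and (3) separates into three recurrences for the blocks of $\Omega_t$. The lower right block obeys (8), and the upper left block obeys (14). The upper right block obeys

$$\gamma e_tZ_t+Z_t\Lambda_t=\sum_u(\gamma e_{tu}Z_u+Z_uW_{tu}'),$$

which tends to (14) as $\gamma\to\infty$, uniformly in $\varepsilon$. The original mode is therefore dominant for large $\gamma$. The linear term of (9) is merely multiplied by $(\gamma e_t)^{k-2}$, and (13) is unchanged. □

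## The General Case of $m>3$

*Theorem 2.* For every $m\ge4$ and $k\ge2$ there are data for which all runs from a nonempty open set of starts are trapped. If $k=2$ and $p<1$, the data can be chosen so that a start consisting of independent, uniformly distributed orthogonal matrices yields a trapped run with probability greater than $p$.

*Proof.* Take $s_1=\dots=s_m=1$ and all $b_{ij}=0$. Let

$$a_{jm}=\frac{j}{m-1},\qquad a_{j,m-1}=1-\frac{j}{m-1}\qquad(1\le j\le m-2),$$

let $a_{m-1,m}=w>0$, and let the remaining $a_{ij}$ with $i<j$ be zero. A sweep of (8) then depends only on $\theta_{-1}$ and $\theta_0$.

Start with $\theta_{-1}=0$ and $\theta_0=1$. Then $\theta_j=j/(m-1)$ for $1\le j\le m-2$. Next, $\theta_{m-1}$ is a weighted mean of these values and $1$, and we fix $w$ so large that $\theta_{m-1}>\theta_{m-2}$. Finally, $\theta_m$ is a weighted mean of $\theta_1,\dots,\theta_{m-1}$. Hence

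$$\lambda=\theta_m-\theta_{m-1}\in(-1,0).$$

On differences, a sweep is a map of rank one with eigenvalue $\lambda$. The solution continues as $\theta_{t+m}=\lambda\theta_t+\theta_{m-1}$. After a constant is subtracted and the solution is extended backward, it is a dominant mode satisfying (10). Lemma 2 proves the first assertion for $k=2$.

For $k>2$, take $e_{ij}=1$ when $i$ or $j$ equals $m$, and $e_{ij}=0$ otherwise. One sweep of (14) makes all differences zero, so Lemma 3 applies.

For the second assertion, keep $c$ fixed and let $\varepsilon\to0$. Regard the rows of $X_t$ as complex numbers $z_t$ and $\mathrm i\sigma_tz_t$, where $|z_t|=1$ and $\sigma_t=\det X_t$. The rows of $M_t$ are $\varphi_t$ and $\varepsilon\psi_t$, where

$$\varphi_t=\sum_u(a_{tu}+\mathrm i\varepsilon c_{tu}\sigma_u)z_u,\qquad \psi_t=\sum_uc_{ut}z_u .$$

Since $\operatorname{tr}X_t'M_t=\operatorname{Re}\,\bar z_t(\varphi_t-\mathrm i\varepsilon\sigma_t\psi_t)$, we have, whenever $M_t\neq0$,

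$$z_t=\frac{\varphi_t-\mathrm i\varepsilon\sigma_t\psi_t}{|\varphi_t-\mathrm i\varepsilon\sigma_t\psi_t|},\qquad \det M_t=\varepsilon\operatorname{Im}(\bar\varphi_t\psi_t). \tag{15}$$

The restricted steps are given by the same formulas with $\sigma_t=s_t$. Near the cycle, $\Phi$ and $\varepsilon^{-1}\det N_t$ are therefore analytic in $(x,\varepsilon)$, including at $\varepsilon=0$. Their linear parts in $x$ do not depend on $\varepsilon$. It follows that one cone $U$ in (4) serves for all $0<\varepsilon\le1$.

Now consider the limiting recurrence

$$z_t^0=\frac{\varphi_t^0}{|\varphi_t^0|},\qquad \varphi_t^0=\sum_ua_{tu}z_u^0,\qquad d_t=\operatorname{Im}\Big(\overline{\varphi_t^0}\sum_uc_{ut}z_u^0\Big),$$

in which the signs $\sigma_t$ play no part. Almost surely, the angle $\delta_0$ from $z_{-1}$ to $z_0$ satisfies $0<|\delta_0|<\pi$. All points produced in the first sweep then lie strictly inside the short arc between $z_{-1}$ and $z_0$.

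The corresponding angles after successive sweeps thus satisfy $\delta_{j+1}=F(\delta_j)$, where $F$ is analytic on $(-\pi,\pi)$ and $|F(\delta)|<|\delta|$ for $\delta\ne0$. Moreover, $F(0)=0$ and the derivative of $F$ at zero is $\lambda$. In particular, $\delta_j\to0$.

Each $\delta_j$ and each $d_t$ is an analytic function of the starting angles, on the connected set where $|\delta_0|<\pi$. None is identically zero, because its linear term along the mode is nonzero. Hence, for almost every start, all $\delta_j$ and all $d_t$ are nonzero. Fix such a start.

The $\delta_j$ eventually alternate in sign. Choose $j$ with $\delta=\delta_j$ positive and small, and count time afresh from the end of sweep $j$. During the next two sweeps,

$$\arg z_t^0=\text{constant}+\delta\theta_t+O(\delta^2).$$

By admissibility, $d_t$ has the sign $s_t$ for $m<t\le2m$. The final vector of angle differences is $\delta\lambda^2v+O(\delta^2)$, which lies in $U$.

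Over the finitely many steps considered, (15) gives $z_t\to z_t^0$ and $\varepsilon^{-1}\det M_t\to d_t$ as $\varepsilon\to0$. For all sufficiently small $\varepsilon$, the actual run is therefore regular so far. It ends these steps with determinants $s_t$ and with differences in $U$, so it is trapped. This holds for almost every start. By Fatou's lemma, the probability of being trapped tends to one. □

Theorems 1 and 2 settle for which sizes stationarity is guaranteed. All limit points of all regular runs are stationary, for all data, if and only if $m\le3$ or $k=1$.

## Nearly Identical Matrices

When the probability in Theorem 2 is brought close to one, the asymmetry (13) becomes small. The next construction shows that trapping can also be very costly in terms of fit. Here we claim only a positive probability.

*Theorem 3.* Let $m\ge5$ be odd and $k\ge2$. There is a matrix $A$ of rank $k$ such that every neighborhood of $A$ contains matrices $A_1,\dots,A_m$ with the following property. All runs from a nonempty open set of starts are trapped and have $f\ge1$ throughout. In particular, the limiting loss is not bounded by any multiple of the minimum loss.

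*Proof.* Take $s_t=(-1)^t$, $a_{ij}=1$ and $b_{ij}=\beta$, with $0\le\beta\le1$. Since $m$ is odd, $s_{t+m}=-s_t$ and (6) holds. The characteristic equation of (8) is

$$\sum_{l=1}^{m-1}\bigl(1+(-1)^l\beta\bigr)z^{-l}=m-1. \tag{16}$$

The coefficients are nonnegative and sum to $m-1$. A root with $|z|\ge1$ must therefore satisfy $z^l=1$ for every $l$ with a positive coefficient, and differentiation shows that such a root is simple. These roots are $\pm1$ when $\beta=1$, and only $+1$ when $\beta<1$. The root $+1$ disappears on passing to differences.

For $\beta$ slightly below $1$, there is consequently a simple real root $\mu\in(-1,0)$, as close to $-1$ as we wish. Fix $\beta>1/2$ so that $|\mu|$ exceeds the moduli of all remaining roots other than $1$, and also those of the roots other than $1$ for $\beta=0$. Then $\theta_t=\mu^t$ is a dominant mode satisfying (10), with $\lambda=\mu^m$. Lemma 2 applies. If $k>2$, so does Lemma 3 with all $e_{ij}=1$.

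The resulting products have the form $P+\varepsilon B_{ij}$, where $P=\operatorname{diag}(\gamma I_{k-2},1,\beta)$ and neither $P$ nor $B_{ij}$ depends on $\varepsilon$. Choose $E_i$ with $E_i'E_j=B_{ij}$ for $i\ne j$, and put

$$A_i=\begin{bmatrix}P^{1/2}\\ \varepsilon^{1/2}E_i\end{bmatrix},\qquad A=\begin{bmatrix}P^{1/2}\\0\end{bmatrix}.$$

At a limit point, $(m^2-1)/4$ pairs of matrices have opposite signs $s_t$. Each such pair contributes at least $4\beta$ to $f$. Since $f$ never increases, $f\ge(m^2-1)\beta>1$ throughout the run. On the other hand, $A_i\to A$ and $\min f\to0$ as $\varepsilon\to0$. □

An explicit example for $m=5$ is given in Table 1. There $\mathbf e_1,\dots,\mathbf e_5$ are the unit vectors of order five, with subscripts read modulo five, and $\rho>0$ is arbitrary.

**TABLE 1**

Five Matrices $A_i$ of Order $13\times2$ for Which the Procedure Can Miss an Almost Perfect Fit

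| Rows | Column 1 | Column 2 |
|---|---|---|
| 1 | $5$ | $0$ |
| 2 | $0$ | $2$ |
| 3 | $0$ | $2$ |
| 4–8 | $\rho\,\mathbf e_i$ | $\rho\,\mathbf e_{i-1}$ |
| 9–13 | $\rho\,\mathbf e_i$ | $-\rho\,\mathbf e_{i-3}$ |

These data have the form (5), with $a_{ij}=25$, $b_{ij}=8$ and $\varepsilon=\rho^2$. The only nonzero $c_{ij}$ are $c_{i,i+1}=1$ and $c_{i,i+3}=-1$. Conditions (6) and (7) hold for $s_t=(-1)^t$. The characteristic polynomial of (8) is

$$100z^4-17z^3-33z^2-17z-33=(z-1)(4z+3)(25z^2+2z+11).$$

Its complex roots have squared modulus $11/25<9/16$, so $\theta_t=(-3/4)^t$ is a dominant mode. It is admissible because

$$s_t(\theta_{t-1}-\theta_{t-3})=(3/4)^{t-3}-(3/4)^{t-1}>0.$$

By Lemma 1, an open set of starts yields regular runs along which $f$ decreases to $192+80\rho^2$. Leaving the matrices unrotated gives $f=80\rho^2$. No limit point is stationary, since $G_{t2}=-s_t\neq0$.

Such a failure is easily overlooked. In the limit, a complete sweep postmultiplies all $T_i$ by one and the same reflection. Observed at the ends of sweeps, therefore, both $g$ and the relative rotations $T_iT_j'$ converge.

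Our constructions impose equalities on the data, and we do not claim that infinite trapping survives perturbation of the data. The effect on a terminated run does survive. Suppose, as Ten Berge does, that the procedure stops when a sweep gains less than some positive threshold. Absorb a trapped start from Theorem 3 into the data, so that the procedure starts from $T_i=I$. Finitely many regular steps depend continuously on the data, and some sweep gains strictly less than the threshold. Hence, however small the threshold and $\eta>0$ may be, there is an open set of data on which the procedure stops with $f>1/2$ although $\min f<\eta$.

## The Case of $m=3$

For three matrices, Theorem 1 guarantees that the third matrix $S_{i.}$ is symmetric. It need not be semidefinite.

*Theorem 4.* For $m=3$ and every $k\ge4$, there are data and a regular run such that every limit point violates both the strong and the weak necessary condition.

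*Proof.* It suffices to treat $k=4$, because an identity block can be adjoined to all $A_i$ and $X_t$. Let

$$R=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\qquad K=\begin{bmatrix}10&19&-11\\-6&11&14\\14&-11&-6\end{bmatrix},\qquad y=\begin{bmatrix}2\\1\\1\end{bmatrix},$$

and put $H=K+R'K'R$. Direct calculation gives

$$H=\begin{bmatrix}21&8&8\\8&5&3\\8&3&4\end{bmatrix}=3yy'+\begin{bmatrix}9&2&2\\2&2&0\\2&0&1\end{bmatrix} \tag{17}$$

and

$$(K+I)y=\tfrac23HRy=(30,14,12)'. \tag{18}$$

The last matrix in (17) has leading principal minors $9$, $14$ and $6$. Hence $H$ is positive definite and $y'H^{-1}y<1/3$.

Put $K_t=R^tKR^{-t}$ and $H_t=R^tHR^{-t}$. Choose $B_1,B_2,B_3$ with $B_t'B_{t+1}=K_t$, and let $A_i=\operatorname{diag}(B_i,1)$. With $s_t=(-1)^t$ we have

$$W_{t,t-2}=\operatorname{diag}(K_t,1),\qquad W_{t,t-1}=\operatorname{diag}(K_{t-1}',-1),\qquad \Lambda_t=\operatorname{diag}(H_t,0).$$

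Thus (2) holds. For differences of the form

$$\Delta_t=\begin{bmatrix}0&\omega_t\\-\omega_t'&0\end{bmatrix},$$

recurrence (3) reduces to $H_t\omega_t=-(K_t+I)\omega_{t-1}$. By (18), $\omega_{t-1}=(-2/3)^tR^ty$ defines a mode, with $\kappa=(2/3)^6$.

The linear term of $\det N_t$ is identically zero, since the lower right entry of $W_{tu}\Omega_u$ vanishes for every skew-symmetric $\Omega_u$. To find the quadratic term along the mode, take $Y_{t-2}=I$ and $Y_{t-1}=\exp\Delta_{t-1}$, and write $\omega=\omega_{t-1}$. Then

$$N_t=\begin{bmatrix}H_t+O(\|\omega\|^2)&K_{t-1}'\omega\\ \omega'&\tfrac12\omega'\omega\end{bmatrix}+O(\|\omega\|^3).$$

The quadratic term of its determinant is

$$\det H\cdot\bigl(\tfrac12\omega'\omega-\omega'H_t^{-1}K_{t-1}'\omega\bigr).$$

At the mode, this is a positive multiple of

$$\tfrac12y'y-y'H^{-1}(H-K)y=-\tfrac12y'y+\tfrac23y'Ry-y'H^{-1}y=\tfrac13-y'H^{-1}y>0 .$$

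The mode is admissible, and Lemma 1 supplies a regular run. Each of its limit points has the form $(D_{t-1}Q,\,D_tQ,\,D_{t+1}Q)$. There $QS_{t.}Q'$ has last diagonal entry $-2$. Adding the term $T_t'C_{tt}T_t$ raises this entry only to $-1$, so both conditions fail. □

Theorem 4 does not provide an open set of starts. Whether regular runs for three matrices can fail on such a set is left open.

## Alternatives to the Cyclic Procedure

The Kristof and Wingersky procedure cannot be trapped in this way. Let $B$ and $B^+$ be the sums of the rotated matrices before and after one of its iterations. The gain in $g$ is

$$\tfrac12\bigl(\|B^+\|^2-\|B\|^2\bigr)\ \ge\ \operatorname{tr}B'(B^+-B)\ \ge\ 0.$$

The middle expression is the total improvement available from rotating each matrix to $B$. It tends to zero, so every limit point satisfies the weak condition. Thus the cyclic procedure has the stronger guarantee at fixed points, but at limit points it can fail a condition that the older procedure always meets.

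Other remedies are available. The proximal modification of Won, Zhou and Lange [2021] converges to a stationary point. Rotating at each step the matrix that offers the largest gain, as in Chen, He, Li and Zhang [2012], makes all $m$ available gains tend to zero. Every limit point then satisfies the strong condition.

One may also retain the cyclic order, but carry out a step only if it gains more than a fixed positive threshold, and stop after $m$ consecutive refusals. This procedure terminates at a point where no rotation of a single matrix gains more than the threshold. For small $\rho$, Table 1 shows that applying the threshold only to completed sweeps gives no such assurance.
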